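# The Arithmetic Cost of Guaranteed Error Bounds for Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a real system of $m$ linear equations

$$Gu=r,\qquad G=I-C_1-C_2,\tag{1.1}$$

where $C_1$ is strictly lower and $C_2$ strictly upper triangular, together with the method of successive displacements

$$u_{\nu+1}=Mu_\nu+(I-C_1)^{-1}r,\qquad M=(I-C_1)^{-1}C_2 .\tag{1.2}$$

We call $G$ *sparse* if its nonzero elements lie in a prescribed pattern with at most three positions in each row and column, the diagonal included. A step of (1.2) then takes at most $4m$ operations. Moduli and inequalities are componentwise, $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{cond}G=\|G\|\,\|G^{-1}\|$.

Schröder [16] bounded the error of (1.2) by a second iteration with a matrix $B\ge|M|$ of spectral radius $\rho(B)<1$. In his examples the bound was cheaper than the solution. But the majorant that is cheap to apply, $B=(I-|C_1|)^{-1}|C_2|$, ignores all cancellation and may fail although (1.2) converges. Can some other method always guarantee a bound at the cost of solving the system? We prove that none can, when operations on real numbers are counted.

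We consider three tasks. In each, success is demanded only for certain *admissible* matrices.

**(A)** Establish that $G$ is nonsingular. The matrices with $|M|^2=0$ are admissible.

**(B)** For lower triangular $G$, find a number $E\ge\|G^{-1}\|$. The answer is satisfactory if $E\le K\|G^{-1}\|$. All such $G$ are admissible.

**(C)** For lower triangular $G$ and a vector $\delta\ge0$, find a vector $w\ge|G^{-1}|\delta$. The answer is satisfactory if $w\le K|G^{-1}|\delta$. A matrix is admissible if all row and column sums of $|C_1|$ are at most $\frac12$.

Task (A) is contained in every estimate of the form $\|u-u^*\|\le E\|Gu-r\|$ valid for all $u$, however large $E$ may be. In (C), $|G^{-1}|\delta$ is the best error bound that follows from $|Gu-r|\le\delta$. The factor $K$ may depend on the pattern in any way. For every admissible matrix, two steps of (1.2) give the exact solution, so solving costs $O(m)$.

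Let $t(m)$ be the worst-case cost of one of these tasks for sparse matrices of order at most $m$. Cost is measured in computation trees that must be correct for all real data (Section 2). We prove, with no hypothesis,

$$t(m)\ge c\,m\log m\tag{1.3}$$

for large $m$. If success is demanded only when $\operatorname{cond}G\le\kappa$, where $\kappa_0\le\kappa\le m$, then the cost of (A), and of (B) with $3\le K\le\kappa^{1/3}$, has the exact order $m\log\kappa$ (Theorem 2). The lower bounds hold even if the procedure can read arbitrary auxiliary numbers, computed elsewhere, which it need only check.

Section 4 shows that, without such auxiliary real numbers, the gap is a power of $m$ unless algebraic complexity collapses. If $t(m)\le m^{1+o(1)}$, then every fixed tensor contraction has almost linear approximative complexity, and the permanent of order $n$ has approximative complexity $2^{o(n)}$ (Theorem 3).

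The closest earlier work is that of Demmel, Diament and Malajovich [9]. Under technical assumptions, and in models other than real arithmetic, they reduced the test for a zero matrix product to task (B) for full matrices. They conjectured that this test is as hard as matrix multiplication. Even this would separate bounding from solving only if matrix multiplication needs more than $O(m^2)$ operations. The test is cheap if a small probability of error is allowed [11]. Attempts to remove the randomness, and a lower bound for a restricted class of methods, are found in [4, 12]. We know of no earlier unconditional proof that guaranteed bounds require more arithmetic than solutions.

**2. Derivation of a Zero Test.** A *procedure* is a finite tree, which may depend on the pattern in any way. Its inputs are the off-diagonal elements of $G$ in the pattern, and also $\delta$ in task (C). A step is one of the following:

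- an arithmetic operation or a square root, applied to inputs, earlier results or arbitrary real constants;
- a three-way branch on the sign of such a number;
- a free choice between two continuations.

Every divisor must have been found nonzero, and every radicand positive, by an earlier branch. At a leaf the procedure answers or declines. Its *cost* is the length of its longest path.

A procedure *solves* a task if no run on any real input gives a false answer, and if on every admissible input some run gives a satisfactory answer. Thus free choices cover both coin tosses that never cause a false answer and advice given in digits. In Section 3 we also allow *real guesses*, that is, steps that return an arbitrary real number.

The number $t(m)$ is the least cost that suffices for every sparse pattern of order at most $m$, with some finite $K$. We define $t(m,\kappa)$ in the same way for a prescribed $K$, with only those matrices admissible that also satisfy $\operatorname{cond}G\le\kappa$. Forming $M^2$ or $G^{-1}$ column by column shows that $t(m)=O(m^2)$.

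A *network* is an acyclic directed graph with real edge weights, $k$ input nodes without entering edges, and $k$ further output nodes without leaving edges. The *path sum* from one node to another is the sum, over all paths between them, of the product of the weights. The path sums from inputs to outputs form the $k\times k$ *transfer matrix* $R$.

By subdividing edges and inserting binary trees with weights 1, we can arrange that there are no parallel edges and that at most two edges enter and at most two leave each node. This leaves $R$ unchanged and increases the number of nodes and edges by a constant factor. If there were $e$ edges, and all weights and path sums had modulus at most 1, then the new path sums are $O(e^2)$.

Number the $n$ nodes of such a network in topological order. Let $W$ be its strictly lower triangular matrix of weights, and put $T=I-W$. The elements of $T^{-1}$ are the path sums. Hence

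$$R=Q^{\mathsf T}T^{-1}P,$$

where the columns of $P$ and $Q$ are the unit vectors of the inputs and outputs. Fix $\beta\ge1$ and $0<\varepsilon\le1$. We shall distinguish the case

$$R=0,\qquad\|T\|\le\beta,\qquad\|T^{-1}\|\le\beta\tag{2.1}$$

from the case $\|R\|=\varepsilon$.

*Task (A).* Put $z=\varepsilon^{-2}$ and

$$G=\begin{pmatrix}T&-zPP^{\mathsf T}\\-QQ^{\mathsf T}&T^{\mathsf T}\end{pmatrix}.$$

Number the second group of unknowns and equations backwards, so that $T^{\mathsf T}$ becomes lower triangular. Then $G$ is sparse, and

$$M=\begin{pmatrix}0&zT^{-1}PP^{\mathsf T}\\0&zT^{-\mathsf T}QRP^{\mathsf T}\end{pmatrix},\qquad \det G=\det(I-zR^{\mathsf T}R).$$

We accept if $G$ is declared nonsingular. This is impossible when $\|R\|=\varepsilon$. In case (2.1) we have $|M|^2=0$, so $G$ is admissible. Moreover, $G^{-1}=(I+M)(I-C_1)^{-1}$ then has norm at most $2z\beta\cdot2\beta^2$, and $\|G\|\le2z\beta$. Thus $\operatorname{cond}G\le8\beta^4\varepsilon^{-4}$.

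*Task (B).* We magnify $R$ by a large parameter, following the idea of [9]. Put $z=3K\beta/\varepsilon$ and

$$G=\begin{pmatrix}I&0&0\\-zP&T&0\\0&-zQ^{\mathsf T}&I\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}I&0&0\\zT^{-1}P&T^{-1}&0\\z^2R&zQ^{\mathsf T}T^{-1}&I\end{pmatrix}.$$

We accept if $E\le2Kz\beta$. In case (2.1), both $\|G\|$ and $\|G^{-1}\|$ are at most $2z\beta$, so a satisfactory answer is accepted. Conversely, acceptance gives $z^2\|R\|\le2Kz\beta$, and so $\|R\|<\varepsilon$.

*Task (C).* Put $G=\Delta T\Delta^{-1}$ with $\Delta=\operatorname{diag}((4\beta)^{-i})$. Let $\delta$ be 1 at the inputs and 0 elsewhere. We accept if $w$ vanishes at the outputs, which forces $R=0$. In case (2.1) the off-diagonal elements of $G$ have modulus at most $\frac14$. So $G$ is admissible, and a satisfactory answer is accepted.

We have obtained the following result.

**Theorem 1.** *Fix one of the three tasks, the graph of a network as above with $n$ nodes, and numbers $\beta\ge1$, $0<\varepsilon\le1$. There is a procedure of cost $t(2n)+O(n)$, with the weights as inputs, which has an accepting run whenever (2.1) holds and has none when $\|R\|=\varepsilon$.*

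*For (A) and (B), one may replace $t(2n)$ by $t(2n,\kappa)$ if*

$$\kappa\ge36K^2\beta^4\varepsilon^{-4},\tag{2.2}$$

*where $K=1$ for (A). The test uses real guesses only if the given procedure does.*

**3. An Unconditional Lower Bound.** We use Ben-Or's method of counting connected components [5]. This method is known to separate deterministic from randomized tests for some other problems (compare [8]). Our task is to find a small network for which the equation $R=0$ has very many well separated solutions.

Let $D=k(k-1)/2$. For a pair $e=(i,j)$ with $1\le i<j\le k$, let $A_e$ be the skew-symmetric matrix with $1$ in position $(i,j)$, $-1$ in position $(j,i)$ and zeros elsewhere. Given pairs $e_1,\dots,e_D$, form the product of plane rotations

$$U(\theta)=\exp(\theta_1A_{e_1})\cdots\exp(\theta_DA_{e_D}),\tag{3.1}$$

with angles taken modulo $2\pi$. Jacobians of such products also occur in the study of Kac's random walk [15]. We show that (3.1) can sweep out far more volume than its range contains.

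**Lemma 1.** *For all large $k$ one can choose the pairs $e_\nu$, fix all but $d$ of the angles for some $d$, and select $d$ elements of $U$, with the following result. If $\varphi(\theta)\in\mathbb R^d$ is the vector of selected elements as a function of the free angles, then for some $q$ the equation $\varphi(\theta)=q$ has at least $k^{D/5}$ solutions lying in distinct components of*

$$\{\theta:\ \|\varphi(\theta)-q\|\le k^{-7}\}.\tag{3.2}$$

**Proof.** Let $U_\nu$ be the product of the first $\nu$ factors of (3.1). Then

$$\partial U/\partial\theta_\nu=V_\nu U,\qquad V_\nu=U_{\nu-1}A_{e_\nu}U_{\nu-1}^{\mathsf T}.$$

Thus, if $J(\theta)$ is the $k^2\times D$ Jacobian of $U$, then $J^{\mathsf T}J$ is the Gram matrix of the $V_\nu$ in the Frobenius inner product.

Fix $\theta$ and choose the $e_\nu$ independently and uniformly. Given $e_1,\dots,e_{\nu-1}$, the $D$ possible values of $V_\nu$ form an orthogonal basis of the skew-symmetric matrices, each with squared norm 2. Their mean squared distance from a subspace of dimension $\nu-1$ is therefore $2(D-\nu+1)/D$. A Gram determinant is the product of the successive squared distances, so the mean of $\det J^{\mathsf T}J$ is

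$$2^DD!/D^D\ge2^{-D}.$$

Fix a sequence of pairs for which the mean over $\theta$ is at least $2^{-D}$. By Hadamard's inequality $\det J^{\mathsf T}J\le2^D$. Hence $\det J^{\mathsf T}J\ge2^{-D-1}$ on a set of relative measure at least $2^{-2D-1}$. For $k\ge4$ we have $k^2\le3D-1$. At each point of this set, the Cauchy–Binet formula therefore gives a minor of $J$ of order $D$ and modulus at least $4^{-D}$.

At such a point choose, among all square submatrices $J'$ of $J$, one that maximizes $32^d|\det J'|$, where $d$ is its order. The maximum is at least $8^D$, and $|\det J'|\le2^d$. Consequently

$$d\ge D/2,\qquad|\det J'|\ge4^{-D},\qquad\|J'^{-1}\|\le32d.\tag{3.3}$$

The last inequality holds because, by Cramer's rule and maximality, every element of $J'^{-1}$ has modulus at most 32.

There are at most $2^{k^2+D}\le2^{4D-1}$ choices of rows and columns. One of them satisfies (3.3) on a set of relative measure at least $2^{-6D}$. Its rows determine the selected elements and its columns the free angles. By Fubini's theorem we can fix the other angles so that $\varphi'=J'$ satisfies (3.3) on a subset $\Theta$ of the $d$-dimensional torus with relative measure at least $2^{-6D}$. By the change of variables formula,

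$$\int_{\mathbb R^d}\#\{\theta\in\Theta:\varphi(\theta)=q\}\,dq=\int_\Theta|\det\varphi'|\,d\theta\ge2^{-8D}.$$

Since $U$ is orthogonal, all values of $\varphi$ lie in the ball of radius $\sqrt k$. For $k>71$ its volume is at most

$$(2\pi\mathrm ek/d)^{d/2}\le\bigl(70/(k-1)\bigr)^{D/4}.$$

So some $q$ has at least $2^{-8D}((k-1)/70)^{D/4}$ preimages in $\Theta$. This exceeds $k^{D/5}$ for large $k$.

Let $\theta$ be one of these preimages. Every second partial derivative of $U$ has Frobenius norm at most $\sqrt2$. Thus for $\|h\|\le1/(64d^2)$,

$$\|\varphi(\theta+h)-q\|\ge\frac{\|h\|}{32d}-d\|h\|^2\ge\frac{\|h\|}{64d}.$$

This ball around $\theta$ contains no other preimage. On its boundary, $\|\varphi-q\|\ge2^{-12}d^{-3}>k^{-7}$ for large $k$. Hence the component of (3.2) through $\theta$ lies inside the ball. ∎

**Theorem 2.** *There are positive absolute constants $c,c',\kappa_0$ with the following properties.*

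(a) *For each of the three tasks, $t(m)\ge c\,m\log m$ for all large $m$.*

(b) *For task (A), and for task (B) with $3\le K\le\kappa^{1/3}$,*

$$c\,m\log\kappa\le t(m,\kappa)\le c'm\log\kappa\qquad(\kappa_0\le\kappa\le m).$$

*The lower bounds remain true when real guesses are allowed.*

**Proof.** We first count the components of the set accepted by a procedure with $a$ inputs and cost $\tau$. There are at most $3^\tau$ paths. Each step of a path is described by equations of degree at most two, using at most two new variables. For example, $v>0$ becomes $v=y^2$, $yy'=1$, and $w=\sqrt v$ becomes $w^2=v$, $w=y^2$. A real guess is an unconstrained variable.

Milnor's theorem [14] says that a subset of $\mathbb R^N$ defined by equations of degree at most two has at most $2\cdot3^{N-1}$ components. Projection does not increase this number. So the accepted set has at most

$$3^{a+3\tau}\tag{3.4}$$

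components.

Now use Lemma 1 to build a network with transfer matrix $U(\theta)-Y$. Each rotation contributes two nodes and four edges, with weights $\cos\theta_\nu$ and $\pm\sin\theta_\nu$. The $k\times k$ matrix $Y$ contributes edges of weight $-Y_{ij}$ from the inputs to the outputs. After reduction of the degrees there are $O(k^2)$ nodes.

When $Y=U(\theta)$, all weights and path sums of the original network have modulus at most 1, because products of rotations are orthogonal. Hence (2.1) then holds with $\beta=k^{O(1)}$.

Take $p$ disjoint copies, each with its own $\theta$ and $Y$, where $p$ is as large as is possible with at most $m/2$ nodes in all. The same $\beta$ serves for the whole network. In each copy, fix the selected elements of $Y$ to be $q$. The inputs are the remaining elements of $Y$ and the cosines and sines of the free angles.

Check that these pairs lie on the unit circle, and apply the test of Theorem 1 with $\varepsilon=k^{-8}$. The resulting procedure has $O(m)$ inputs and cost $t(m)+O(m)$.

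In every copy choose one of the solutions from Lemma 1, and put $Y=U(\theta)$. This gives at least $k^{pD/5}$ accepted points. A connected set of accepted points that contains one of them cannot meet $\|R\|=\varepsilon$, and so lies in $\|R\|<\varepsilon$. On this set each copy satisfies

$$\|\varphi(\theta)-q\|\le\sqrt k\,\|U(\theta)-Y\|\le k^{-7}.$$

By Lemma 1, our points therefore lie in distinct components. Comparison with (3.4) gives

$$t(m)\ge c_1\,pD\log k-O(m).\tag{3.5}$$

If $k\le m^{1/3}$ and $m$ is large, then $pD$ is of order $m$. Taking $k=\lfloor m^{1/3}\rfloor$ proves (a).

For (b), the right side of (2.2) is at most $\kappa^{2/3}k^{O(1)}$. Choose $k=\lfloor\kappa^\gamma\rfloor$ with a sufficiently small absolute $\gamma>0$. Then (2.2) holds, so (3.5) applies to $t(m,\kappa)$. This proves the lower bound when $\kappa_0$ is large.

For the upper bound, note that an admissible matrix has determinant 1. Its norm and the norm of its inverse are therefore at least 1 and at most $\kappa$. By bisection, locate each off-diagonal element in a subinterval of $[-\kappa,\kappa]$ of length at most $1/(4\kappa)$, and decline if it lies outside. This takes $O(m\log\kappa)$ steps.

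Decline also if the resulting box contains no admissible matrix. Otherwise let $G_0$ be an admissible matrix in the box, fixed in advance. Every $G$ in the box has $\|G-G_0\|\le1/(2\kappa)$. It is therefore nonsingular, and

$$\|G^{-1}\|\le2\|G_0^{-1}\|\le3\|G^{-1}\|.$$

The constant $E=2\|G_0^{-1}\|$ is a satisfactory answer. ∎

**Remark.** The same count shows that, for suitable pairs $e_\nu$, an error-free test of $U(\theta)=Y$ needs at least a constant times $D\log D$ steps. Freivalds' test [11], which applies both sides to a random vector, needs $O(D)$. For products of sparse real matrices, then, randomness cannot be removed at the price of a constant factor.

**4. Consequences of an Almost Linear Procedure.** In this section free choices are allowed, but real guesses are not.

For a polynomial, or a vector of polynomials, let $L$ be the least number of additions, subtractions and multiplications that compute it from the variables and real constants. Its *approximative complexity* $\underline L$ is the least $s$ for which it is a coefficientwise limit of polynomials with $L\le s$. These polynomials have degree at most $2^s$, so the condition $\underline L\le s$ is preserved under limits.

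We use two standard facts about straight-line programs [2; 7, Chapter 7].

1. The gradient of a function computed in $s$ operations can be computed in $O(s)$ operations.
2. If all divisors are nonzero and all radicands positive at a point $x_0\in\mathbb R^a$, then the Taylor polynomials of degree $d$ of the results at $x_0$ have $L=O(a+d^2s)$. For this one carries along the homogeneous parts in $x-x_0$ of each intermediate result.

We also use the following facts from [6a]. A set defined by a first-order formula of bounded size, with arbitrary real parameters, is semialgebraic of *bounded complexity*: it is described by boundedly many polynomial conditions of bounded degree. Such a set meets every line in boundedly many intervals and points. A semialgebraic set has boundary of measure zero, and a semialgebraic function is analytic outside a closed set of measure zero.

**Lemma 2.** *Let $h_\nu$ be semialgebraic functions of bounded complexity on $[-1,1]^a$ that tend to zero in measure. Then their partial derivatives of any fixed order tend to zero in measure.*

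**Proof.** Let $h_\nu'$ be a first partial derivative, set equal to zero where it does not exist. It again has bounded complexity. For $\eta,\sigma>0$, the set where $|h_\nu|\le\eta$ and $|h_\nu'|\ge\sigma$ meets each line in the direction of differentiation in boundedly many intervals. By the mean value theorem, each has length at most $2\eta/\sigma$. So this set has measure $O(\eta/\sigma)$, uniformly in $\nu$. Letting $\nu\to\infty$ and then $\eta\to0$ shows that $h_\nu'\to0$ in measure. Now use induction on the order. ∎

The next lemma converts a test into a computation. Results of this kind go back to Lickteig [13]. The closest is due to Bürgisser [6b], who used perturbation and Newton's method to bound the approximative complexity of a polynomial by the cost of testing its graph. We need a version for many polynomials at once, and for a test that only excludes a small sphere around the true value.

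**Lemma 3.** *Let $F$ be a $k\times k$ matrix of polynomials in $x\in\mathbb R^a$. Suppose that for every $\varepsilon\in(0,1]$ some procedure of cost at most $\tau$ accepts all pairs $(x,F(x))$ with $x\in[-1,1]^a$, and accepts no pair $(x,Y)$ with $\|Y-F(x)\|=\varepsilon$. Then for every $d\ge1$, the Taylor polynomial of degree $d$ of $F$ at some point of $[-1,1]^a$ satisfies*

$$\underline L=O\bigl(a+d^3(\tau+k^4)\bigr).$$

**Proof.** Fix $\varepsilon$. Some accepting path is a possible run on $(x,F(x))$ for all $x$ in a semialgebraic subset $X$ of the cube with relative measure at least $3^{-\tau}$. Let $f_i$ be the quantities found to be zero on this path. Let $g_j$ be those found to be nonzero, with signs chosen to make them positive.

Execute the path while ignoring the conditions $f_i=0$, and let $\Omega$ be the set of $(x,Y)$ on which all $g_j$ are positive in turn. Every divisor and radicand has been tested before use. Induction along the path therefore shows that $\Omega$ is open, that all computed quantities are analytic on it, and that the subset where all $g_j\ge\eta$ is closed in $\mathbb R^{a+k^2}$ for each $\eta>0$. Every point of $\Omega$ where all $f_i$ vanish is accepted.

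For $\mu>0$ and $\lambda\in[-1,1]^{k\times k}$, define on $\Omega$

$$\Phi(x,Y)=\mu\sum_if_i^2+\sum_j\frac1{g_j}+\sum_{i,j}\lambda_{ij}Y_{ij}.$$

Fix $x\in X$, and let $\mathcal B$ be the closed ball of radius $\varepsilon$ around $F(x)$. For $Y\in\mathcal B$ with $(x,Y)\in\Omega$, the inequality $\Phi(x,Y)\le\Phi(x,F(x))$ implies

$$\mu\sum f_i^2+\sum1/g_j\le\gamma,$$

with $\gamma>0$ independent of $\mu$ and $\lambda$. The set of these $Y\in\mathcal B$ with $\sum1/g_j\le\gamma$ is compact. On its intersection with the boundary of $\mathcal B$, the function $\sum f_i^2$ has no zero and is thus bounded away from zero. Hence, for all large $\mu$ and all $\lambda$, the minimum of $\Phi(x,\cdot)$ over $\mathcal B$ is attained in the interior, at a critical point.

Fix a $\mu$ that is large enough for a subset of $X$ of relative measure at least $3^{-\tau}/2$ in the cube. By Sard's theorem, for each $x$ and almost every $\lambda$, all critical points of $\Phi(x,\cdot)$ have a nonsingular Hessian. By Fubini's theorem we can fix one $\lambda$ for which this holds at almost every $x$.

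Let $X_\varepsilon$ be the set of $x$ in the cube that have a nondegenerate critical point with $\|Y-F(x)\|<\varepsilon$. Its relative measure is at least $3^{-\tau}/2$. For each $x$ these critical points form a discrete semialgebraic set, which is finite. Let $Y_\varepsilon(x)$ be the lexicographically first.

Put $h_\varepsilon=Y_\varepsilon-F$ on $X_\varepsilon$, and $h_\varepsilon=0$ elsewhere. These functions have complexity bounded independently of $\varepsilon$, and $\|h_\varepsilon\|\le\varepsilon$. Apply Lemma 2 along a sequence $\varepsilon\to0$. Since the measure of $X_\varepsilon$ is bounded below, we obtain interior points $x_\varepsilon$ of $X_\varepsilon$ near which $Y_\varepsilon$ is analytic, and at which all derivatives of $h_\varepsilon$ of order at most $d$ tend to zero.

Pass to a subsequence with $x_\varepsilon\to x_0$. The Taylor polynomial of degree $d$ of $Y_\varepsilon$ at $x_\varepsilon$ then tends to that of $F$ at $x_0$.

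It remains to compute the former. The gradient $\Psi=\nabla_Y\Phi$ takes $O(\tau+k^2)$ operations. Let $H$ be the constant nonsingular matrix $\partial\Psi/\partial Y$ at $(x_\varepsilon,Y_\varepsilon(x_\varepsilon))$, which has order $k^2$. Iterate

$$Y^{(0)}=Y_\varepsilon(x_\varepsilon),\qquad Y^{(j+1)}=Y^{(j)}-H^{-1}\Psi(x,Y^{(j)}).$$

Since $\Psi(x,Y_\varepsilon(x))=0$, induction gives

$$Y^{(j)}(x)-Y_\varepsilon(x)=O(\|x-x_\varepsilon\|^{j+1}).$$

Thus $Y^{(d)}$ has the required Taylor polynomial. It is computed in $O(d(\tau+k^4))$ operations. At $x=x_\varepsilon$ every iterate equals $Y^{(0)}$, so all divisors are nonzero and all radicands positive there. Fact 2 completes the proof. ∎

For a polynomial $p(x,u,v)=v^{\mathsf T}F(x)u$ with $u,v\in\mathbb R^k$, we call $\operatorname{tr}F(x)$ its *contraction* over the pair $u,v$. Direct evaluation uses $k$ values of $p$. A cheap error bound would remove this factor $k$.

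**Lemma 4.** *Let $p=v^{\mathsf T}F(x)u$ have degree at most $d$. Let $s$ be at least $\underline L(p)$, at least $k^4$, and at least the number of variables. Then, with an absolute constant $c$,*

$$\underline L(\operatorname{tr}F)\le c\,d^3\bigl(s+t(cs)\bigr).\tag{4.1}$$

**Proof.** Let $\tilde p$ be a polynomial with $L(\tilde p)\le s$, and put

$$\tilde F_{ij}(x)=\frac{\partial^2\tilde p}{\partial v_i\,\partial u_j}(x,0,0).$$

Take a program of length $O(s)$ for $\nabla_v\tilde p$. Join each operand to its result by an edge, weighted with the partial derivative of that operation at $(x,0,0)$. Each weight is $\pm1$ or the value of an operand. By the chain rule, the transfer matrix from the nodes $u_j$ to the outputs is $\tilde F(x)$.

Add edges of weight $-Y_{ij}$ from the inputs to the outputs. We obtain a network with $O(s)$ nodes, a fixed graph, and transfer matrix $\tilde F(x)-Y$. Its weights are computed in $O(s)$ operations.

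By compactness, a single $\beta$ satisfies (2.1) for all $x\in[-1,1]^a$ and $Y=\tilde F(x)$. Theorem 1 therefore supplies the tests required in Lemma 3, with $\tau=t(O(s))+O(s)$. So the Taylor polynomial of degree $d$ of $\operatorname{tr}\tilde F$, at some point of the cube, satisfies the bound (4.1).

Now let $\tilde p\to p$. The degrees stay bounded, so $\tilde F\to F$ uniformly on the cube, together with all derivatives. Since $F$ has degree at most $d$, these Taylor polynomials tend to $\operatorname{tr}F$. ∎

The result of Lemma 4 is again a small program, so the lemma can be applied repeatedly. A similar repetition of an assumed speed-up is used for Boolean circuits in [17].

Fix sets $S_1,\dots,S_b$, each with at most $h$ elements, whose union is $\{1,\dots,n\}$. The associated *tensor contraction* is the polynomial

$$Z_N=\sum_{i_1,\dots,i_n=1}^N\ \prod_{\alpha=1}^bX^{(\alpha)}_{(i_j:\,j\in S_\alpha)}\tag{4.2}$$

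in the $O(N^h)$ elements of the arrays $X^{(\alpha)}$. If the $S_\alpha$ are all the pairs, then $h=2$, and $Z_N$ is the polynomial that counts $n$-cliques.

**Theorem 3.** *Let $t(m)$ refer to any one of the three tasks, without real guesses.*

(a) *If $t(m)\le m^{1+o(1)}$, then every fixed contraction (4.2) has $\underline L(Z_N)\le N^{h+o(1)}$, however many indices are summed. Moreover, the permanent of order $n$ has $\underline L(\operatorname{per}_n)\le2^{o(n)}$.*

(b) *If $t(m)\le m(\log m)^{O(1)}$, then $\underline L(\operatorname{per}_n)\le\exp O(n^{2/3}\log n)$.*

**Proof.** For (4.2) we may assume $N=k^4$, by enlarging $N$ and setting the surplus variables to zero. Write each index as four digits with range $k$. For each array $\alpha$ and each digit $j$ on which it depends, introduce vectors $u^{\alpha j},v^{\alpha j}\in\mathbb R^k$. Regard $X^{(\alpha)}$ as a multilinear form in its vectors $u^{\alpha j}$, and put

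$$p_0=\prod_\alpha X^{(\alpha)}\bigl((u^{\alpha j})_j\bigr)\cdot\prod_j\Bigl(\sum_{i=1}^k\prod_\alpha v^{\alpha j}_i\Bigr).$$

The last product is over the arrays that depend on the digit $j$.

The polynomial $p_0$ is linear in each new vector, has bounded degree, and satisfies $L(p_0)=O(N^h)$. Contracting all pairs $u^{\alpha j},v^{\alpha j}$ forces all occurrences of each digit to agree, and so yields $Z_N$. The number of pairs is fixed. Under the assumption in (a), each application of (4.1) replaces $s$ by at most $s^{1+o(1)}$. This proves the first assertion.

For the permanent we use variables indexed by subsets, in the spirit of [3]. After bordering the matrix $X$ with an identity matrix, write $n=\ell w$. Divide the rows into groups $I_1,\dots,I_\ell$ and the columns into groups $J_1,\dots,J_\ell$, each of size $w$. For $1\le\alpha,j\le\ell$, introduce vectors $u^{\alpha j},v^{\alpha j}$ whose $k=2^w$ components are indexed by the subsets of $J_j$. Put

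$$p_0=\prod_\alpha\Bigl(\sum_{|S|=w}\operatorname{per}X[I_\alpha,S]\prod_ju^{\alpha j}_{S\cap J_j}\Bigr)\cdot\prod_j\Bigl(\sum_{J_j=S_1\sqcup\dots\sqcup S_\ell}\ \prod_\alpha v^{\alpha j}_{S_\alpha}\Bigr).$$

In the second sum the parts are ordered and may be empty.

Contracting the $\ell^2$ pairs retains exactly those terms in which the sets $S$ chosen for the row groups partition the columns. By Laplace expansion the result is $\operatorname{per}X$.

The two sums have $\binom nw\le(\mathrm e\ell)^w$ and $\ell^w$ terms. Each small permanent costs $O(w2^w)$ operations by recursion over subsets. Thus Lemma 4 can be started with

$$s_0=n^{O(1)}(16\ell)^w\ge k^4,\qquad d=n+2\ell^2.$$

In case (a), keep $\ell$ fixed. The final bound is $s_0^{1+o(1)}=(16\ell)^{(1+o(1))n/\ell}$. Since $\ell$ is arbitrary, $\underline L(\operatorname{per}_n)\le2^{o(n)}$.

In case (b), take $\ell$ of order $n^{1/3}$, so that $s_0=\exp O(n^{2/3}\log n)$. As long as $s\le2^n$, each contraction multiplies $s$ by $n^{O(1)}$. After all $\ell^2$ contractions the bound is still $\exp O(n^{2/3}\log n)$, which is below $2^n$ for large $n$. ∎

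**Corollary.** *Suppose that at least one of the following holds:*

1. *the exponent $\omega$ of matrix multiplication exceeds 2;*
2. *for some fixed clique size and some $\eta>0$, the clique polynomial has $\underline L\ge N^{2+\eta}$ for infinitely many $N$;*
3. *for some $\eta>0$, $\underline L(\operatorname{per}_n)\ge2^{\eta n}$ for infinitely many $n$.*

*Then for each of the three tasks, without real guesses, there is an $\eta'>0$ such that $t(m)\ge m^{1+\eta'}$ for infinitely many $m$.*

**Proof.** Otherwise Theorem 3(a) applies, and it contradicts 2 and 3. It also gives $\underline L\le N^{2+o(1)}$ for the trace of a product of three $N\times N$ matrices. The border rank of matrix multiplication is at most a constant times this quantity and at least $N^\omega$ [1; 7, Chapter 15]. Hence $\omega=2$. ∎

**5. General Remarks.** On the matrices admissible for (A) we have $\rho(|M|)=0$. If $B=|M|$ were available, the vector $v=\mathbf 1+B\mathbf 1$ would satisfy $v-Bv=\mathbf 1$ and prove convergence at once. The obstacle is therefore not Schröder's spectral condition. It is the expense of establishing the cancellations that make $|M|$ small.

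This expense disappears if a false answer is tolerated with small probability. For (A), one tests $M^2g=0$ with a random vector $g$ of zeros and ones [11]. For (B), one solves $Gy=g$ with a standard normal vector $g$. Then $\|y\|/\eta\ge\|G^{-1}\|$ with probability at least $1-\eta$, and the overestimation is at most $\|g\|/\eta$ (compare [10]). Both estimates take $O(m)$ operations.

Since $\|G^{-1}\|^{-2}$ is the least eigenvalue of $GG^{\mathsf T}$, the results for (B) also apply to guaranteed lower bounds, sharp up to a factor, for the least eigenvalue of a sparse positive definite matrix. They apply even when its Cholesky factor is given.

The results have the following limits.

- They concern procedures that are correct for all real data. They give no lower bound on bit operations for procedures that need be correct only on machine numbers.
- The difficult patterns are not those of difference equations on a plane grid, and the constants in Theorem 2 are poor.
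- The upper bound in Theorem 2(b) uses a table of exponential size. It shows that the lower bound is sharp in this model, but it is not a practical method. Its proof works for every $\kappa\ge2$, so a polynomial gap for (A) or (B) must involve condition numbers larger than any power of $m$.
- The polynomial gap is conditional, and the exponent of $t(m)$ remains undetermined between 1 and 2. Any unconditional improvement of (1.3) for task (B) would give a lower bound of the same order for computing the squared Frobenius norm of $G^{-1}$. For this polynomial, of degree below $2m$ in at most $2m$ variables, the degree method of [2] cannot give more than order $m\log m$.
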